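# Identification and root-n inference for general targets under latent treatment-effect collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the finite-class proxy model of Virk, Mazaheri and Wu, the law of the latent-class treatment effects remains root-n estimable when effects collide, while the effect-ordered class masses do not. This paper determines the rates for general functions of the latent structure. The main population result is a pairwise reduction. Two latent structures whose observable moments differ by a small $\epsilon$ are joined by a bounded number of exact equivalences, mass changes, one-class changes and two-class transfers, each moving the moments by $O(\epsilon)$. The reduction holds for every collision pattern and for arbitrarily rare classes. It brackets the minimax risk of any target under any metric loss.

As a consequence, identification alone implies root-n estimability for smooth targets. An identified target of Hölder smoothness $\alpha$ has uniform risk $O(n^{-\min(\alpha,2)/4})$ when the class masses are bounded below, and $O(n^{-\min(\alpha,3)/6})$ when they are not. Both exponents are sharp, and neither depends on the number of classes. With masses bounded below, every smooth symmetric target is either root-n estimable or has exactly the inverse-gap rate. The identified class averages are characterized and given Wald intervals that remain valid across collisions. In particular, the overlap-weighted effect is root-n estimable with two classes and has no uniformly consistent estimator with three.

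## 1 Introduction

Two proxies of a discrete confounder can reveal how a treatment effect varies over classes that are never observed [Kuroki and Pearl, 2014, Mazaheri et al., 2025, Virk et al., 2026]. Recovery of the classes themselves relies on their outcomes being different. CausalSmith [2026] shows that the quotient law

$$\nu=\sum_{u=1}^k p_u\delta_{\tau_u},$$

which places class mass $p_u$ at class effect $\tau_u$, is nevertheless root-n estimable in $W_1$, uniformly over collisions. The same paper shows that the effect-ordered masses have risk $\min\{1,(\sqrt n\,g)^{-1}\}$ at effect gap $g$, with a matching lower bound for two classes.

These are two of the many quantities an analyst might report. Others include effects weighted by the latent propensity score, the covariance between take-up and gains, and the share of the population that would buy the treatment at an equilibrium price. This paper asks which targets survive collisions, and at what rate.

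A surviving target must be identified at the collisions themselves. In singular models that is usually far from sufficient: in ordinary mixtures, identified targets can have slow rates that worsen with the number of components. The proxy model turns out to behave differently.

The estimand is an arbitrary function $\Phi(\theta)$ of the latent parameter $\theta$, which lists the masses, propensities, proxy features and outcome means. The observable input is a moment summary $S(\theta)$. The model keeps fixed dimensions and margins on overlap and proxy rank. It is studied both with and without a lower bound on the class masses, called a mass floor.

The first main result, Theorem 1, concerns the factorization-preserving path that CausalSmith [2026] uses as a two-class lower-bound witness. Applied to each ordered pair of classes, that path generates all near-ambiguity in the model, apart from exact equivalences and direct changes of the masses or of one class. Theorem 2 then shows that every identified $\alpha$-smooth target satisfies

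$$|\Phi(\theta)-\Phi(\theta')|\le C\,|S(\theta)-S(\theta')|^{\min(\alpha,D)/D},$$

where $D=2$ with a mass floor and $D=3$ without one. Theorem 3 gives upper and lower risk bounds for targets with no smoothness at all.

The inference results make the classification usable. Identification is decided by one derivative per pair of classes (Proposition 1). Smooth symmetric targets obey a root-n or inverse-gap dichotomy (Theorem 4). Identified class averages have influence functions that stay bounded through collisions (Theorem 5).

The lower bounds show that the exponents are sharp for every $k$ (Theorem 6). An equilibrium take-up share supplies a natural target whose minimax rate is $n^{-1/4}$ (Proposition 2).

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4–6 state the results, and Section 7 discusses their limits. The proofs are in the appendices.

## 2 Related work

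The model and its spectral operator are due to Virk et al. [2026], building on Mazaheri et al. [2025]. The closest work is CausalSmith [2026], from which this paper takes the collision-uniform formulation, the gap strata, the finite-net form of estimator and the two-class path. That paper treats two targets under a mass floor. Guo et al. [2026] construct influence functions for broad classes of functionals in three-view models. They assume that the third view has a different law in every class, which excludes the singular points studied here.

Ordinary mixtures provide the contrast [Heinrich and Kahn, 2018, Wu and Yang, 2020]. In a two-component Gaussian location mixture with weights bounded below, the sum of the two means is identified and linear. Yet the mixing laws $\frac12\delta_{-g}+\frac12\delta_g$ and $\frac45\delta_{-g/2}+\frac15\delta_{2g}$ share two moments, so the standard moment-matching bound rules out any rate faster than $n^{-1/6}$. There, no amount of smoothness turns identification into a root-n rate.

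| result | experiment | targets | rate |
|---|---|---|---|
| Heinrich and Kahn [2018], Wu and Yang [2020] | ordinary $k$-component mixture | mixing measure | $n^{-1/(4k-2)}$ |
| Virk et al. [2026] | two proxies, separated effects | effects, features, masses | root-n, gap-dependent constants |
| Guo et al. [2026] | three views, separated classes | general functionals | root-n at a fixed law |
| CausalSmith [2026] | two proxies, collisions, mass floor | quotient law; ordered masses | root-n; inverse gap |
| this paper | two proxies, collisions, mass floor | every identified $\alpha$-smooth target | $n^{-\min(\alpha,2)/4}$ |
| this paper | two proxies, collisions, no floor | every identified $\alpha$-smooth target | $n^{-\min(\alpha,3)/6}$ |

For two classes with a mass floor, the singularity is of the kind studied by Andrews and Cheng [2012]: a gap multiplies a parameter that is lost when the gap vanishes. The difficulty here is that many gaps and masses can vanish at unrelated speeds. Bennett et al. [2022] obtain root-n inference for linear functionals of weakly identified functions under a condition stronger than identification.

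Several tools are classical:

- The link between moduli of continuity and minimax risk is that of Donoho and Liu [1991].
- The loss of derivatives on passing to a quotient goes back to Whitney [1943].
- Matrix groups with submultiplicative entry bounds, and their factorization into elementary matrices, follow a pattern of Bruhat and Tits [1972].
- The description of factorizations by simplices appears in Mond et al. [2003].
- Divided differences enter as in Daleckii and Krein [1965].

## 3 Setup and assumptions

The integers $2\le k\le\min(d_x,d_z)$ are fixed, and $d=\max(d_x,d_z)$. Arms are indexed by $t\in\{0,1\}$ and classes by $u,v$. The symbol $|\cdot|$ denotes the Euclidean norm of all coordinates, and $e_u$ is a standard basis vector. Positive constants $c,C$ may depend on the dimensions, the margin and, unless stated otherwise, the target. They never depend on the sample size $n$ or on a gap.

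**Definition 1** (Latent parameter). A *specification* consists of class masses $p$ in the closed simplex and, for each class $u$, a law of bounded variables $(T,Z,X,Y(0),Y(1))$ given $U=u$. Here $T\in\{0,1\}$, $Z\in\mathbb R^{d_z}$ and $X\in\mathbb R^{d_x}$. The data are $n$ independent copies of $(T,Z,X,Y)$, where $Y=Y(T)$. Put

$$a_{tu}=E[\mathbf 1\{T=t\}Z\mid U=u],\qquad b_u=E[X\mid U=u],\qquad \mu_{tu}=E[Y(t)\mid U=u].$$

Write $a_u=(a_{0u},a_{1u})$ and $\mu_u=(\mu_{0u},\mu_{1u})$. The *profile* of class $u$ is $\xi_u=(a_u,b_u,\mu_u)$, and $\theta=(p,\xi_1,\dots,\xi_k)$. The effect, propensity and pairwise gap are

$$\tau_u=\mu_{1u}-\mu_{0u},\qquad \pi_u=P(T=1\mid U=u),\qquad g_{uv}=|\mu_u-\mu_v|.$$

The matrices $A_t$ and $B$ have columns $a_{tu}$ and $b_u$.

**Assumption 1** (Proxy causal structure). Within each class, $Z\perp(X,Y)\mid T$, $X\perp(Y,T)$, and $Y(t)\perp T$ for each $t$.

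**Assumption 2** (Anchors, overlap, and rank). $X_1=Z_1=1$, every $\pi_u$ lies in $(0,1)$, and $A_0,A_1,B$ have rank $k$.

**Definition 2** (Model classes). Let $\mathbb A$ be the affine space defined by $\sum_up_u=1$, $(b_u)_1=1$ and $(a_{0u})_1+(a_{1u})_1=1$. On it, $\pi_u=(a_{1u})_1$. Let $\Theta\subset\mathbb A$ be the set where $p\ge0$ and the overlap and rank conditions hold, and let $\Theta^+$ be its subset with $p>0$. For a small margin $\kappa>0$, the compact set $\Theta(\kappa)\subset\Theta$ is given by

$$\kappa\le\pi_u\le1-\kappa,\qquad \sigma_k(A_0),\sigma_k(A_1),\sigma_k(B)\ge\kappa,\qquad |a_u|,|b_u|,|\mu_u|\le1/\kappa .$$

The set $\Theta^+(\kappa)$ also requires $p_u\ge\kappa$. The classes $\mathcal M(\kappa)$ and $\mathcal M^+(\kappa)$ consist of the specifications that satisfy Assumptions 1 and 2, have parameter in the corresponding set, and obey $|X|,|Z|,|Y|\le3d/\kappa^2$.

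The superscript $\bullet$ stands for either version, with

$$D=2\ \text{ for }\Theta^+,\qquad D=3\ \text{ for }\Theta.$$

After a constant is prepended to $Z$, each model class of CausalSmith [2026] lies in some $\mathcal M^+(\kappa)$, by Proposition 1 and Lemma 5 of that paper. The class $\mathcal M(\kappa)$ also allows rare and empty classes, so $k$ is only an upper bound on their number.

**Definition 3** (Observable summary). Let $F_t=A_t\operatorname{diag}(p)$ and $\Lambda_t=\operatorname{diag}(\mu_{t1},\dots,\mu_{tk})$. By Assumption 1,

$$M_t:=E[\mathbf 1\{T=t\}ZX^\top]=F_tB^\top,\qquad N_t:=E[\mathbf 1\{T=t\}YZX^\top]=F_t\Lambda_tB^\top .$$

The summary is $S(\theta)=(M_0,M_1,N_0,N_1)$, and $\widehat S_n$ is the corresponding sample average.

**Definition 4** (Targets). A *target* is a map $\Phi$ from $\Theta^\bullet$ to a metric space with metric $\rho$. Its minimax expected $\rho$-loss over a class $\mathcal M$ is $R_n(\Phi;\mathcal M)$.

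- $\Phi$ is *symmetric* if relabelling the classes does not change it.
- $\Phi$ is *identified* if it agrees on any two specifications that satisfy the assumptions, have parameters in $\Theta^\bullet$, and have the same observed law.
- A real-valued $\Phi$ is *$\alpha$-smooth* if it extends to an open subset of $\mathbb A$ with $\ell=\lceil\alpha\rceil-1$ continuous derivatives, those of order $\ell$ being locally Hölder with exponent $\alpha-\ell$.

Thus 1-smooth means locally Lipschitz. By Lemma 2, a target is identified exactly when it is constant on the level sets of $S$.

**Definition 5** (Elementary steps). A *step* from $\theta$ to $\theta'$ is one of the following.

- **(Equivalence.)** $S(\theta')=S(\theta)$. The cost is $0$.
- **(Mass step.)** Only $p$ changes. The cost is $|p'-p|$.
- **(Profile step.)** Only one profile $\xi_u$ changes. The cost is $p_u|\xi_u'-\xi_u|$.
- **(Transfer.)** For classes $u\ne v$ of positive mass and $-p_v<m<p_u$, the only changes are

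$$p_u'=p_u-m,\quad p_v'=p_v+m,\quad b_u'=b_u+\frac m{p_u'}(b_u-b_v),\quad a_v'=a_v+\frac m{p_v'}(a_u-a_v).\tag{1}$$

The cost of a transfer is $|m|g_{uv}$.

The *box* of a step is the set of points whose blocks $p,a_u,b_u,\mu_u$ each lie on the segment between their two end values. An equivalence *lies in* a set if both its ends do. Any other step lies in a set if its box does.

Substituting (1) into Definition 3 shows that a transfer gives

$$M_t'=M_t,\qquad N_t'=N_t+m(\mu_{tv}-\mu_{tu})\,a_{tu}b_v^\top .\tag{2}$$

The path $P_{g,h}$ of CausalSmith [2026, Definition 50] is the transfer of mass $h$ from class 2 to class 1 in one numerical example.

## 4 Main results: pairwise reduction and estimation

Every step moves the summary by at most a constant times its cost (Lemma 1). The first theorem is the converse.

**Theorem 1** (Pairwise reduction). *For every $\kappa$ there are $\kappa'\in(0,\kappa]$ and $\epsilon_0,C>0$ with the following property. If $\theta,\theta'\in\Theta^\bullet(\kappa)$ and $\epsilon=|S(\theta)-S(\theta')|\le\epsilon_0$, then $\theta$ and $\theta'$ are joined by at most $C$ steps, each lying in $\Theta^\bullet(\kappa')$ and costing at most $C\epsilon$.*

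The endpoints may be far apart, and their gaps and masses may be on unrelated scales. The quotient law moves by $O(\text{cost})$ in $W_1$ under each kind of step, so the gap-free modulus of CausalSmith [2026] is a special case.

**Theorem 2** (Modulus for identified targets). *Let $\Phi$ be identified and $\alpha$-smooth on $\Theta^\bullet$, with $0<\alpha\le D$. Then*

$$|\Phi(\theta)-\Phi(\theta')|\le C\,|S(\theta)-S(\theta')|^{\alpha/D}\qquad\text{for all }\theta,\theta'\in\Theta^\bullet(\kappa).$$

The number $D$ counts the factors in the cost of a transfer. With a mass floor these are the fraction of a class that moves and the gap it crosses. Without a floor, the size of the class is a third factor. An identified target is unchanged when any factor vanishes, so its increment is controlled by mixed differences of order at most $D$.

**Algorithm 1** (Plug-in estimator).

1. Fix an ordered finite $n^{-1/2}$-net of $\Theta^\bullet(\kappa)$.
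2. Let $\widehat\theta_n$ be its first point minimizing $|S(\theta)-\widehat S_n|$.
3. Report $\Phi(\widehat\theta_n)$.

The net can be chosen of size polynomial in $n$, and one fit serves all targets.

**Theorem 3** (Risk of an arbitrary target). *Let $\omega_\kappa(\delta)$ be the supremum of $\rho(\Phi(\theta),\Phi(\theta'))$ over steps that lie in $\Theta^\bullet(\kappa)$ and cost at most $\delta$. With $\kappa'$ from Theorem 1 and constants independent of $\Phi$,*

$$c\,\omega_\kappa(n^{-1/2})\le R_n(\Phi;\mathcal M^\bullet(\kappa))\le C\,\omega_{\kappa'}(n^{-1/2})+Ce^{-cn}\operatorname{diam}\Phi(\Theta^\bullet(\kappa)).$$

*Algorithm 1 attains the upper bound.*

Up to a change of margin and an exponentially small term, a single step is therefore least favourable for every target and every loss.

**Corollary 1** (Rates and simultaneous confidence). *For every target as in Theorem 2, Algorithm 1 has risk at most $Cn^{-\alpha/(2D)}$ on $\mathcal M^\bullet(\kappa)$. Moreover, let $0<\eta<1$, put $r_{n,\eta}=C_0\sqrt{\log(C_0/\eta)/n}$ with $C_0$ sufficiently large, and define*

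$$\mathcal C_{n,\eta}=\{\theta\in\Theta^\bullet(\kappa):|S(\theta)-\widehat S_n|\le r_{n,\eta}\}.$$

*With probability at least $1-\eta$, the sets $\Phi(\mathcal C_{n,\eta})$ cover all targets simultaneously. For targets as in Theorem 2, their diameters are at most $Cr_{n,\eta}^{\alpha/D}$.*

In particular, every identified target that is $C^2$ on $\Theta^+$, or $C^3$ on $\Theta$, is uniformly root-n estimable.

## 5 Identified targets, weighted effects, and Wald intervals

This section assumes a mass floor. Write $\partial_{uv}\Phi$ for the derivative of $\Phi$ along the transfer (1) at $m=0$.

**Proposition 1** (Identification criterion). *A continuously differentiable real target on $\Theta^+$ is identified if and only if it is symmetric and $\partial_{uv}\Phi=0$ wherever $\mu_u=\mu_v$.*

Let $\mathcal M^+(\kappa,g)$ be the subclass of $\mathcal M^+(\kappa)$ on which $g/2\le\min_{u\ne v}|\tau_u-\tau_v|\le2g$.

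**Theorem 4** (Root-n or inverse gap). *For a symmetric 2-smooth target on $\Theta^+$, exactly one of the following holds.*

- ***(Root-n.)*** *$\Phi$ is identified, and $R_n(\Phi;\mathcal M^+(\kappa))\le C/\sqrt n$ for every $\kappa$.*
- ***(Inverse gap.)*** *$\Phi$ is not identified. For every small $\kappa$ there is $g_0>0$ such that, for all $n$ and $0<g\le g_0$,*

$$c\min\{1,(\sqrt n\,g)^{-1}\}\le R_n(\Phi;\mathcal M^+(\kappa,g))\le C\min\{1,(\sqrt n\,g)^{-1}\}.$$

*Algorithm 1 attains both upper bounds without knowing $g$.*

The two behaviours found by CausalSmith [2026] are thus the only ones available to smooth symmetric targets. The next result sorts a standard family of estimands [Li et al., 2018], with the latent propensity in place of an observed one.

**Corollary 2** (Weighted effects). *For a positive $C^2$ function $h$ on $(0,1)$, let*

$$\Phi_h=\frac{\sum_up_uh(\pi_u)\tau_u}{\sum_up_uh(\pi_u)}.$$

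*If $k=2$, then $\Phi_h$ is in the root-n case. If $k\ge3$, it is in the root-n case exactly when $h$ is affine.*

The average effects in the population, on the treated and on the untreated always survive. The overlap weight $h(\pi)=\pi(1-\pi)$ has the inverse-gap rate as soon as there are three classes.

For class averages, identification also gives ordinary Gaussian inference. Write $\mathbb P_n$ for the sample mean.

**Theorem 5** (Class averages). *Let $\Phi(\theta)=\sum_up_u\phi(\xi_u)$ on $\Theta^+$, where $\phi$ is $C^3$.*

- ***(Characterization.)*** *$\Phi$ is identified if and only if $\phi(a,b,\mu)=\sum_ta_t^\top H_t(\mu)b$ for some matrix functions $H_0,H_1$.*
- ***(Uniform linearity.)*** *In that case, let $\psi_\theta=Z^\top\{\Gamma_T(\theta)+Y\,\Xi_T(\theta)\}X$, with the matrices given in (8). Then $E\psi_\theta=\Phi(\theta)$, and $\widehat\Phi_n=\mathbb P_n\psi_{\widehat\theta_n}$ satisfies*

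$$\sup_{\mathcal M^+(\kappa)}E\,|\widehat\Phi_n-\mathbb P_n\psi_\theta|\le C/n .$$

- ***(Wald intervals.)*** *The Wald interval based on $\widehat\Phi_n$ and the sample variance of $\psi_{\widehat\theta_n}$ has asymptotically exact coverage, uniformly on any subclass of $\mathcal M^+(\kappa)$ where $\operatorname{Var}\psi_\theta$ is bounded away from zero.*

The theorem covers $\int f\,d\nu$ and $\sum_up_u\pi_uf(\tau_u)$ for every $C^3$ function $f$. It also shows that the second moment of the latent propensity is not identified.

## 6 Lower bounds and sharp rates

The exponents of Corollary 1 cannot be improved.

**Theorem 6** (Sharp exponents). *For every $k\ge2$ and $0<\alpha\le D$, there is an identified $\alpha$-smooth target on $\Theta^\bullet$ such that, for every small $\kappa$ and all $n$,*

$$c\,n^{-\alpha/(2D)}\le R_n(\Phi;\mathcal M^\bullet(\kappa))\le C\,n^{-\alpha/(2D)}.$$

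Identification therefore guarantees a root-n rate from smoothness exactly two with a mass floor, and exactly three without one. The targets in the proof are built for the purpose, but an intermediate rate also arises naturally.

Suppose that individuals know their class effect and buy the treatment when that effect covers the price, with ties rationed. Suppose also that the price equals the share treated. The equilibrium share is

$$q(\theta)=\max\{x\in[0,1]:\nu([x,\infty))\ge x\}.$$

**Proposition 2** (Equilibrium take-up). *For every $k\ge2$ and every small $\kappa$,*

$$c\,n^{-1/4}\le R_n(q;\mathcal M^+(\kappa))\le C\,n^{-1/4}.$$

This share is a function of the root-n estimable quotient law, and it is Lipschitz in the masses and effects. Its least favourable gap is of order $n^{-1/4}$, far above the scale at which two effects become indistinguishable.

## 7 Discussion, extensions, and open questions

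For smooth targets, robustness to collisions is a question of identification. Under a mass floor, Proposition 1 settles it by a short calculation, and Theorem 4 then supplies the rate. The number of classes affects which targets are identified, as Corollary 2 shows. It does not affect the exponents.

The results have two limits. The proof of Theorem 1 uses compactness, so $\kappa'$ and the constants are not explicit. Also, identification is required on all of $\Theta^\bullet$. Theorem 2 does not cover targets that are identified only through further inequality constraints on the proxies.

### 7.1 Open questions

Dropping the mass floor costs one derivative. It is not settled here whether finitely many derivatives still suffice when the proxy-rank margins are dropped as well. It is also open whether the Wald intervals of Theorem 5 can be made valid without a mass floor.

# Appendices

## A Steps, level sets, and differences

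**Lemma 1** (Step properties). *A step of cost $\delta$ in $\Theta^\bullet(\kappa)$, other than an equivalence, is traced by a smooth path in its box along which $S$ has length at most $C\delta$. Along this path each block moves monotonically on its segment. For every $j$, the step splits into $j$ steps of cost $\delta/j$ whose boxes lie in its box.*

*Proof.* The summary is a sum over $u$ of $p_u$ times a polynomial in $\xi_u$. For mass and profile steps, use the straight segment. For a transfer, let the mass run from $0$ to $m$. Formula (1) conserves $p_u(b_u-b_v)$ and $p_v(a_v-a_u)$, so transfers from $u$ to $v$ compose by adding their masses. Monotonicity follows from (1), and the length bound from (2). □

**Lemma 2** (Realization and two-point bound). *There are specifications $P_\theta\in\mathcal M(\kappa)$ with parameter $\theta\in\Theta(\kappa)$ whose observed laws satisfy $D_{\rm KL}(P_\theta\|P_{\theta'})\le C|S(\theta)-S(\theta')|^2$. Consequently:*

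1. *A target is identified if and only if it is constant on the level sets of $S$.*
2. *If $|S(\theta)-S(\theta')|\le C_1n^{-1/2}$, every estimator has risk at least $c\,\rho(\Phi(\theta),\Phi(\theta'))$ under $P_\theta$ or $P_{\theta'}$. The constant $c$ depends on $C_1$ but not on $\Phi$.*

*Proof.* Put $R=2d/\kappa^2$. For $y\in\mathbb R^{d'}$ with $2\le d'\le d$, $y_1=1$ and $|y|\le\kappa^{-2}$, let $Q_y$ give mass

$$\frac{y_1\pm(d'-1)y_j/R}{2(d'-1)}\qquad\text{to }e_1\pm Re_j,\quad 2\le j\le d'.$$

This law has mean $y$. Its masses are linear in $y$ and at least $1/(4d)$.

Given $U=u$, draw independently $T\sim\mathrm{Bernoulli}(\pi_u)$, $X\sim Q_{b_u}$, and $Y(t)\in\{\pm R\}$ with mean $\mu_{tu}$. Given also $T=t$, draw $Z$ independently from $Q_y$ with $y=a_{tu}/(a_{tu})_1$. Every observed cell probability is then a linear function of $S(\theta)$ and is at least $\kappa/(64d^2)$. The divergence bound follows from $D_{\rm KL}\le\chi^2$.

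The observed law determines $S$, and equal summaries give equal observed laws in this family. Since any two points of $\Theta$ lie in a common $\Theta(\kappa)$, claim 1 follows. Claim 2 is Le Cam's two-point argument, using $P(A)+Q(A^c)\ge\frac12e^{-D_{\rm KL}(P\|Q)}$ for the product laws [Tsybakov, 2009, Lemma 2.6]. □

For $\theta\in\Theta^+$, let $w_t^\top$ be the first row of $F_t$, so that $w_{tu}=P(U=u,T=t)$. Suppose $L$ is invertible, $L\mathbf 1=\mathbf 1$, and $w_0^\top L$ and $w_1^\top L$ have positive entries. Define $\theta\cdot L\in\Theta^+$ by

$$p^\top\mapsto p^\top L,\qquad F_t\mapsto F_tL,\qquad B^\top\mapsto L^{-1}B^\top,$$

with the means unchanged. Then $(\theta\cdot L)\cdot L'=\theta\cdot(LL')$ whenever the left side is defined. With $G_{uv}=e_u(e_v-e_u)^\top$, the transfer (1) is $\theta\cdot\{I+(m/p_u)G_{uv}\}$.

**Lemma 3** (Level sets). *Points $\theta,\theta'\in\Theta^+$ have the same summary if and only if, after relabelling $\theta'$, one has $\theta'=\theta\cdot L$ with $L_{uv}=0$ whenever $\mu_u\ne\mu_v$. If the means are distinct, then $L=I$.*

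*Proof.* Such an $L$ commutes with $\Lambda_0$ and $\Lambda_1$, so it preserves $S$. Conversely, if the summaries agree, the columns of $B$ and of $B'$ both span the row space of $M_0$. Thus $B^\top=LB'^\top$ for an invertible $L$, and the anchor gives $L\mathbf 1=\mathbf 1$. Equality of the $M_t$ gives $F_t'=F_tL$. Equality of the $N_t$ then gives $L_{uv}(\mu_u-\mu_v')=0$. Some term of $\det L$ is nonzero, so after relabelling the diagonal of $L$ has no zeros. Hence $\mu'=\mu$. □

Write $\Delta_h\Phi(\theta)=\Phi(\theta+h)-\Phi(\theta)$.

**Lemma 4** (Mixed differences). *Let $\Phi$ be $\alpha$-smooth. If the parallelepiped $\theta+\sum_{i\le r}[0,1]h_i$ lies in $\Theta^\bullet(\kappa)$, then*

$$|\Delta_{h_1}\cdots\Delta_{h_r}\Phi(\theta)|\le C\,(|h_1|\cdots|h_r|)^{\min(\alpha,r)/r}.$$

*Proof.* We may assume $\alpha\le r$. With $\ell=\lceil\alpha\rceil-1$, write the first $\ell$ differences as an integral of the $\ell$th derivative. Apply the Hölder condition to the next difference and the triangle inequality to the others. This gives the bound $C|h_1|\cdots|h_\ell||h_{\ell+1}|^{\alpha-\ell}$. Differences commute, so we may take the geometric mean of this bound over all orderings. □

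## B Proofs of the main results

### Proof of Theorem 1

Suppose the theorem fails. Then for each large $j$ there is a pair in $\Theta^\bullet(\kappa)$, at summary distance $0<\epsilon_j\le1/j$, that cannot be joined by at most $j$ steps of cost at most $j\epsilon_j$ in $\Theta^\bullet(1/j)$.

Suppress the index $j$ and pass to subsequences freely. The symbols $O$, $\lesssim$ and $\asymp$ refer to $j\to\infty$. Call a sequence of points or steps *confined* if it lies in one fixed $\Theta^\bullet(\kappa')$. It suffices to join $\theta$ to $\theta'$ by $O(1)$ confined steps of cost $O(\epsilon)$.

By Lemma 1, moving either endpoint by such steps preserves $|S(\theta)-S(\theta')|=O(\epsilon)$. A step with a confined start and length tending to zero is confined.

**1. Remove negligible classes.** Assume that each ratio $p_u/\epsilon$ and $p_u'/\epsilon$ is either bounded or tends to infinity. One mass step at each endpoint moves the mass of the classes of the first kind to a largest class. Let $r$ and $r'$ count the nonempty classes that remain.

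The $r$th singular value of $M_0$ is at least $\kappa^2$ times the smallest positive mass, so its ratio to $\epsilon$ diverges. Since $M_0'$ has rank $r'$, it follows that $r\le r'$. By symmetry $r=r'$. Under a mass floor, $r=k$.

If $r<k$, relabel so that the nonempty classes come first. It then suffices to join the two $r$-class points, for the following reason. Every $r$-class point can be completed to a point of $\Theta$ by $k-r$ empty classes, because the vectors with a prescribed nonzero first coordinate span each feature space. One completion works on a neighbourhood, so finitely many work on a compact set, with a common margin. Using the monotone paths of Lemma 1, cut each step other than an equivalence into $O(1)$ pieces, short enough that one completion works on each box. Changes of completion are equivalences, and $r$-class equivalences remain equivalences under any completions.

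Renaming $r$ as $k$, we may therefore assume that $p_u/\epsilon\to\infty$ and $p_u'/\epsilon\to\infty$ for all $u$. The case $k=1$ is allowed below.

**2. Reduce to $\theta'=\theta\cdot L$.** Let $\Pi$ be the orthogonal projection onto the column space of $B$. Since $M_0(I-\Pi)=0$,

$$A_0'\operatorname{diag}(p')B'^\top(I-\Pi)=O(\epsilon).$$

Hence $|b_v'-\Pi b_v'|=O(\epsilon/p_v')$, which tends to zero. Profile steps replace each $b_v'$ by $\Pi b_v'/(\Pi b_v')_1$. Now $B^\top=LB'^\top$, where $L$ and $L^{-1}$ are bounded and $L\mathbf 1=\mathbf 1$.

Next, $M_t'-M_t=(F_t'-F_tL)B'^\top$ gives $F_t'=F_tL+O(\epsilon)$. Replacing $F_t'$ by $F_tL$ changes the masses by $O(\epsilon)$ and each $a_v'$ by $O(\epsilon/p_v')$. After one mass step and $k$ profile steps, we therefore have $F_t'=F_tL$.

It follows that $N_t-N_t'=F_t(\Lambda_tL-L\Lambda_t')B'^\top$ and $A_0'=A_0\operatorname{diag}(p)L\operatorname{diag}(p')^{-1}$. The rank margins give

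$$p_u|L_{uv}||\mu_u-\mu_v'|\lesssim\epsilon,\qquad p_u|L_{uv}|\lesssim p_v',\qquad \prod_up_u\asymp\prod_up_u' .\tag{3}$$

Because $L$ is bounded and $|\det L|\asymp1$, we can relabel $\theta'$ so that $|L_{uu}|\asymp1$ for all $u$. The second relation in (3) gives $p_u\lesssim p_u'$, and the third then forces $p_u\asymp p_u'$. The first gives $p_u'|\mu_u-\mu_u'|\lesssim\epsilon$.

Profile steps now make $\mu'=\mu$. They are confined because the constraint on each mean is convex. Thus $\theta'=\theta\cdot L$, and by (3) and the triangle inequality,

$$|L_{uv}|\lesssim\lambda_{uv}:=\min\Big\{1,\ \frac{p_v}{p_u},\ \frac{\epsilon}{p_ug_{uv}}\Big\},\qquad\text{where }\epsilon/0=\infty.$$

**3. An algebra of matrices.** The weights satisfy $\lambda_{uu}=1$ and

$$p_u\lambda_{uv}=p_v\lambda_{vu}=\min\{p_u,p_v,\epsilon/g_{uv}\},\tag{4}$$

$$\lambda_{ux}\lambda_{xv}\le2\lambda_{uv}.\tag{5}$$

For (5), the product is clearly at most $1$ and at most $p_v/p_u$. Moreover,

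$$p_u\lambda_{ux}\lambda_{xv}g_{uv}\le p_u\lambda_{ux}g_{ux}+p_x\lambda_{xv}g_{xv}\le2\epsilon .$$

Call a sequence of matrices $K$ *tame* if $|K_{uv}|\lesssim\lambda_{uv}$. By (5), tame sequences form an algebra. By the Cayley–Hamilton theorem, the inverse of a tame sequence with $|\det K|\gtrsim1$ is tame.

Call a tame $K$ *admissible* if

$$K\mathbf 1=\mathbf 1,\qquad|\det K|\gtrsim1,\qquad(w_t^\top K)_v\gtrsim p_v\quad\text{for all }t,v.$$

For admissible $K$, the point $\theta\cdot K$ is confined and its masses are comparable to $p$. Indeed, $\widetilde K=\operatorname{diag}(p)K\operatorname{diag}(p)^{-1}$ is bounded by (4) and has the same determinant as $K$, and $F_tK=A_t\widetilde K\operatorname{diag}(p)$. Hence $(w_t^\top K)_v\asymp p_v$, which controls the masses and propensities. The new feature matrices are the old ones multiplied by bounded matrices with bounded inverses.

The matrix $L$ is admissible. From now on $\lambda$ is frozen. The next part changes each mass by a bounded factor and restores the means, so (4) continues to hold up to constants.

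**4. Remove the diagonal blocks.** Assume that $\lambda$ and $L$ converge. Write $u\preceq v$ if $\lim\lambda_{uv}>0$. By (5) this is a preorder, and we call its equivalence classes *blocks*. Limits of tame sequences are block triangular, so their diagonal blocks multiply and determine the limiting determinant.

By (4), $u\preceq v$ implies $p_ug_{uv}\lesssim\epsilon$. Masses within a block are comparable. If $u\prec v$ strictly, then $\lambda_{vu}\asymp p_u/p_v\to0$.

Fix a block $J$ and let $V=\lim L_{JJ}$, which is invertible. We construct a class $h$ and an admissible $K$ that equals the identity outside $J\cup\{h\}$.

*Case 1: $J$ is maximal.* Take any $h\in J$, and let $K$ equal $V$ on $J$. Entries of $L$ leading out of $J$ tend to zero, so $V\mathbf 1=\mathbf 1$. For $v\in J$ and $u\notin J$, (4) gives $p_u|L_{uv}|\lesssim p_v\lambda_{vu}=o(p_v)$. Thus $(w_t^\top K)_v=(w_t^\top L)_v+o(p_v)$ for $v\in J$, and $K$ is admissible.

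*Case 2: some $h$ lies strictly above $J$.* For a large constant $\beta$ and $u,v\in J$, put

$$K_{uv}=V_{uv},\qquad K_{uh}=1-\sum_{x\in J}V_{ux},\qquad K_{hv}=\beta\frac{p_v}{p_h},\qquad K_{hh}=1-\sum_{x\in J}K_{hx}.$$

This matrix is tame, its rows sum to one, and $\det K\to\det V$. For $v\in J$, overlap gives $(w_t^\top K)_v\ge(c\beta-C)p_v$. Also $(w_t^\top K)_h=(1+o(1))w_{th}$. Hence $K$ is admissible once $\beta$ is large.

In either case, move $\mu_u$ to $\mu_h$ for each $u\in J$, at cost $p_ug_{uh}=O(\epsilon)$. At the resulting point, acting by $K$ is an equivalence, by Lemma 3. Then restore the means, again at cost $O(\epsilon)$. These confined steps join $\theta$ to $\theta\cdot K$.

Replace $\theta$ by $\theta\cdot K$ and $L$ by $K^{-1}L$. The new $L$ is admissible, since it is tame and still leads to $\theta'$. Its limiting diagonal block at $J$ is the identity, and its other limiting diagonal blocks are unchanged. Repeat this for every block.

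**5. Factor the remainder into transfers.** All limiting diagonal blocks of $L$ are now identities. Therefore $L_x=(1-x)I+xL$ has determinant tending to one, uniformly in $x\in[0,1]$. The other admissibility conditions are convex. So the points $\theta\cdot L_x$ are uniformly confined, with masses uniformly comparable to $p$.

For a fixed integer $s$ and $0\le i<s$, the matrix

$$\Omega_i=L_{i/s}^{-1}L_{(i+1)/s}=I+s^{-1}L_{i/s}^{-1}(L-I)$$

has unit row sums and satisfies $|(\Omega_i)_{uv}|\le C\lambda_{uv}/s$ for $u\ne v$. Here $C$ does not depend on $s$.

Fix an ordering of the pairs, and define a map of $\mathbb R^{k(k-1)}$ to itself by

$$\Psi(z)_{uv}=\lambda_{uv}^{-1}\Big[\prod_{x\ne y}(I+\lambda_{xy}z_{xy}G_{xy})\Big]_{uv},\qquad u\ne v.$$

This is a polynomial map with $\Psi(0)=0$ and identity derivative at zero. The entries of each $\lambda_{xy}G_{xy}$ are bounded by the corresponding entries of $\lambda$. By (5), the coefficients of $\Psi$ are therefore bounded in terms of $k$ alone. The contraction principle gives a radius, depending only on $k$, within which every $z'$ equals $\Psi(z)$ for some $z$ with $|z|\le2|z'|$.

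A matrix with unit row sums is determined by its off-diagonal entries. For large fixed $s$, it follows that

$$\Omega_i=\prod_{u\ne v}(I+\lambda_{uv}z_{uv}G_{uv}),\qquad|z|\le C/s .$$

Apply these factors in turn, starting from $\theta\cdot L_{i/s}$. By (4) and induction over the factors, each is a transfer with

$$|m|\le(C/s)\min\{p_u,p_v,\epsilon/g_{uv}\}.$$

Its cost is $O(\epsilon)$. By (1), it multiplies the masses by $1+O(1/s)$ and changes the profiles by $O(1/s)$. For large fixed $s$, all these steps are therefore confined. The resulting $sk(k-1)$ transfers join $\theta$ to $\theta\cdot L=\theta'$, which is the required contradiction. □

### Proof of Theorem 2

Since $\Phi$ is bounded on $\Theta^\bullet(\kappa)$, only summary distances below $\epsilon_0$ matter. By Theorem 1, it suffices to show that a step of cost $\delta$ in $\Theta^\bullet(\kappa')$ changes $\Phi$ by at most $C\delta^{\alpha/D}$. Equivalences do not change $\Phi$.

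The constraints on the masses and on each mean are convex and separate from the feature constraints. All parallelepipeds used below therefore lie in $\Theta^\bullet(\kappa')$. Also, $\min(\alpha,r)/r\ge\alpha/D$ for $r\le D$. So any difference of order $r\le D$ whose increments have product of lengths $O(\delta)$ is $O(\delta^{\alpha/D})$, by Lemma 4. This covers mass steps.

For a transfer, let $h$ be the increment that moves $\mu_u$ to $\mu_v$, so that $|h|=g_{uv}$. By (2), the points $\theta+h$ and $\theta'+h$ have the same summary. Hence

$$\Phi(\theta')-\Phi(\theta)=-\{\Delta_h\Phi(\theta')-\Delta_h\Phi(\theta)\}.\tag{6}$$

*With a mass floor.* A profile step has length $O(\delta)$. A transfer has $|\theta'-\theta|\le C|m|$, so (6) is a second difference with product of lengths $O(\delta)$.

*Without a mass floor.* Let $z_u$ denote the increment that moves the whole current mass of class $u$ to another class. An identified target does not depend on the profile of an empty class. For a profile step with increment $y$, this gives $\Delta_y\Phi=-\Delta_{z_u}\Delta_y\Phi$, and $|z_u||y|=\sqrt2\,\delta$.

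For a transfer, write $\theta'-\theta=y_p+y_b+y_a$, the changes in $p$, $b_u$ and $a_v$. The expression in braces in (6) is

$$\Delta_{y_p}\Delta_h\Phi(\theta)+\Delta_{y_b}\Delta_h\Phi(\theta+y_p)+\Delta_{y_a}\Delta_h\Phi(\theta+y_p+y_b).$$

In the first term, $|y_p||h|=\sqrt2\,\delta$. The second term vanishes when class $u$ is emptied, so it equals $-\Delta_{z_u}\Delta_{y_b}\Delta_h\Phi(\theta+y_p)$. By (1),

$$|z_u||y_b||h|=\sqrt2\,|m|\,|b_u-b_v|\,g_{uv}=O(\delta).$$

The third term is treated in the same way, by emptying class $v$. □

### Proofs of Theorem 3 and Corollary 1

The lower bound follows by applying Lemmas 1 and 2 to each step of cost at most $n^{-1/2}$.

For the upper bound, $S$ is Lipschitz on $\Theta^\bullet(\kappa)$, so

$$\widehat\epsilon:=|S(\widehat\theta_n)-S(\theta)|\le2|\widehat S_n-S(\theta)|+Cn^{-1/2}.$$

Hoeffding's inequality gives $P(|\widehat S_n-S(\theta)|>r)\le Ce^{-cnr^2}$. Hence

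$$E\widehat\epsilon^{\,2}\le C/n,\qquad P(\widehat\epsilon>\epsilon_0)\le Ce^{-cn}.\tag{7}$$

When $\widehat\epsilon\le\epsilon_0$, Theorem 1 and Lemma 1 join $\theta$ to $\widehat\theta_n$ by at most $C(1+\sqrt n\,\widehat\epsilon)$ steps of cost at most $n^{-1/2}$ in $\Theta^\bullet(\kappa')$. Each changes $\Phi$ by at most $\omega_{\kappa'}(n^{-1/2})$. Otherwise the loss is at most the diameter. Taking expectations proves Theorem 3.

The risk bound in Corollary 1 follows from Theorem 2 and (7). Hoeffding's inequality gives $P(\theta\in\mathcal C_{n,\eta})\ge1-\eta$. Any two points of $\mathcal C_{n,\eta}$ have summaries within $2r_{n,\eta}$, so Theorem 2 gives the diameter bound. □

### Proof of Proposition 1

Necessity holds because relabellings, and transfers between classes with equal means, preserve $S$.

For sufficiency, let $\theta'=\theta\cdot L$ as in Lemma 3. The matrix $L$ is block diagonal over groups of equal means, and its singleton blocks equal $1$. By exchanging labels within groups, assume that every block has positive determinant.

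Suppose that $I$ and $L$ are joined by a piecewise smooth path $L_x$ of such matrices along which $\theta\cdot L_x$ is defined. The matrix $\Omega=L_x^{-1}\dot L_x$ is block diagonal with zero row sums, so $\Omega=\sum_{u\ne v}\Omega_{uv}G_{uv}$. Evaluating at $\theta\cdot L_x$,

$$\frac d{dx}\Phi(\theta\cdot L_x)=\sum_{u\ne v}\Omega_{uv}\,p_u\,\partial_{uv}\Phi=0 .$$

It remains to construct the path in a block $V$ on a group $J$ of size $r\ge2$. Let $y_t$ be the row vector $(w_{tu})_{u\in J}$, normalized to sum to one. The rows of $V^{-1}$ are the vertices of a simplex in the hyperplane $\{y:y\mathbf 1=1\}$, and $y_tV$ lists the barycentric coordinates of $y_t$. The permitted blocks thus correspond to the positively oriented simplices containing $y_0$ and $y_1$ in their interior.

The positively oriented simplices containing $y_0$ in their interior form a connected open set. Indeed, they are parametrized by an edge matrix in $GL^+_{r-1}$ and by the barycentric coordinates of $y_0$. Join two permitted simplices within this larger set. Then dilate the whole path about $y_0$ until every simplex on it contains $y_1$ in its interior. Dilating the two ends passes only through permitted simplices, so this gives the required path. □

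### Proofs of Theorem 4 and Corollary 2

If $\Phi$ is identified, apply Corollary 1. Suppose it is not.

*Lower bound.* By Proposition 1, there is a point of $\Theta^+$ with $\mu_u=\mu_v$ and $\partial_{uv}\Phi\ne0$. Perturb the means of the other classes so that no other pair of effects coincides. Increase $\mu_{1v}$ by $g$ to obtain $\theta_g$. Let $\theta_g'$ be its transfer with

$$m=m_0\min\{1,(\sqrt n\,g)^{-1}\}.$$

For small $\kappa$, $m_0$ and $g_0$, both realizations from Lemma 2 lie in $\mathcal M^+(\kappa,g)$. Continuity of $\partial_{uv}\Phi$ gives $|\Phi(\theta_g')-\Phi(\theta_g)|\ge cm$. The cost is $mg\le m_0n^{-1/2}$, so Lemma 2 applies.

*Upper bound.* On the stratum, the means are $g/3$-separated. Under a mass floor, each step of Theorem 1 between $\theta$ and $\widehat\theta_n$ moves the unordered list of means by $O(\widehat\epsilon)$; for equivalences this follows from Lemma 3.

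If $\widehat\epsilon\le cg$ with $c$ small, the means therefore stay $g/4$-separated along the chain. Every equivalence is then a relabelling, and every other step has length $O(\widehat\epsilon/g)$. Since $\Phi$ is symmetric, bounded and Lipschitz on $\Theta^+(\kappa')$, the loss is at most $C\min\{1,\widehat\epsilon/g\}$ on every sample. Now use (7).

For Corollary 2, differentiation of (1) at a point with $\mu_u=\mu_v$ gives

$$\partial_{uv}\Phi_h=\frac{(\tau_u-\Phi_h)\{h(\pi_v)+(\pi_u-\pi_v)h'(\pi_v)-h(\pi_u)\}}{\sum_xp_xh(\pi_x)} .$$

If $k=2$, then $\Phi_h=\tau_u$ there. If $k\ge3$, a third effect can be chosen to make $\Phi_h\ne\tau_u$, for any $\pi_u$ and $\pi_v$. The expression in braces vanishes identically exactly when $h$ is affine. Proposition 1 completes the proof. □

### Proof of Theorem 5

**1. Characterization.** By (1), the condition $\partial_{uv}\Phi=0$ reads

$$\phi(\xi_u)+(b_v-b_u)\cdot\nabla_b\phi(\xi_u)=\phi(\xi_v)+(a_u-a_v)\cdot\nabla_a\phi(\xi_v).$$

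If $\Phi$ is identified, this holds for a dense set of pairs of profiles with a common mean $\mu$, and hence for all such pairs. Taking $a_u=a_v$ shows that $\phi$ is affine in $b$. Taking $b_u=b_v$ shows that it is affine in $a$.

Conversely, if $\phi$ is separately affine, both sides equal $\phi(a_u,b_v,\mu)$, and Proposition 1 applies. The variables $a$ and $b$ range over open convex subsets of hyperplanes that miss the origin. Separately affine functions are therefore exactly the stated bilinear forms, and the $H_t$ are $C^3$.

**2. An identified gradient.** Let $f_{tu}$ be the columns of $F_t$. Let $\tilde f_{tu}^\top$ and $\tilde b_u^\top$ be the rows of the Moore–Penrose inverses $F_t^\dagger$ and $B^\dagger$. Put $\zeta_u(\mu)=\sum_tf_{tu}^\top H_t(\mu)$, and let $\nabla_t$ differentiate in the arm-$t$ mean. Define

$$\begin{aligned}
\Xi_t&=\sum_{u,v}\tilde f_{tu}\Big\{\int_0^1\nabla_t\zeta_u\big(\mu_v+x(\mu_u-\mu_v)\big)\,dx\Big\}b_v\tilde b_v^\top,\\
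\Gamma_t&=\sum_v\{H_t(\mu_v)-\mu_{tv}\Xi_t\}b_v\tilde b_v^\top+\sum_u\tilde f_{tu}f_{tu}^\top H_t(\mu_u)(I-BB^\dagger).
\end{aligned}\tag{8}$$

These matrices are $C^2$ on $\Theta^+$. They depend on the features only through the sums $\sum_{u\in J}\tilde f_{tu}f_{t'u}^\top$ and $\sum_{v\in J}b_v\tilde b_v^\top$ over groups $J$ of equal means. The transformations in Lemma 3 preserve these sums, so $\Gamma_t$ and $\Xi_t$ are identified.

By Theorem 2, the linear functional

$$\ell_\theta(M,N)=\sum_t\{\langle\Gamma_t(\theta),M_t\rangle+\langle\Xi_t(\theta),N_t\rangle\}$$

is therefore Lipschitz in $S(\theta)$ on every $\Theta^+(\kappa)$.

Put $E_{tu}=\Gamma_t+\mu_{tu}\Xi_t-H_t(\mu_u)$. Then

$$E_{tu}b_u=0,\qquad\sum_tf_{tu}^\top E_{tu}=0,\qquad f_{tu}^\top\Xi_tb_u=\nabla_t\zeta_u(\mu_u)b_u .$$

The first and third identities follow directly from (8). The second holds on each $b_v$ by the fundamental theorem of calculus. On the orthogonal complement of the $b_v$, it holds by the last sum in (8).

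These identities say that the function

$$\theta'\mapsto\ell_\theta(S(\theta'))-\Phi(\theta')=\sum_{t,u}f_{tu}'^\top\{\Gamma_t+\mu_{tu}'\Xi_t-H_t(\mu_u')\}b_u'$$

vanishes, together with its derivative, at $\theta'=\theta$. Thus $E\psi_\theta=\ell_\theta(S(\theta))=\Phi(\theta)$, and $d\Phi=\ell_\theta\circ dS$ at every $\theta$.

**3. The remainder.** Let $\epsilon=|S(\theta)-S(\theta')|\le\epsilon_0$. Integrate $d\Phi=\ell\circ dS$ along the chain of Theorem 1, using the paths of Lemma 1. Equivalences change neither $\Phi$ nor $S$. The summary travels a total length $O(\epsilon)$, so $\ell$ stays within $O(\epsilon)$ of $\ell_{\theta'}$. It follows that

$$|\Phi(\theta)-\ell_{\theta'}(S(\theta))|\le C\epsilon^2 .$$

For $\epsilon>\epsilon_0$, the same bound holds by boundedness. Now

$$\widehat\Phi_n-\mathbb P_n\psi_\theta=(\ell_{\widehat\theta_n}-\ell_\theta)(\widehat S_n-S(\theta))+\{\ell_{\widehat\theta_n}(S(\theta))-\Phi(\theta)\},$$

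whose expected absolute value is at most $C/n$, by (7) and the Cauchy–Schwarz inequality.

Finally, $\psi_\theta$ is uniformly bounded and $|\psi_{\widehat\theta_n}-\psi_\theta|\le C\widehat\epsilon$. The sample variance is thus uniformly consistent, and the Berry–Esseen theorem gives the coverage claim. □

### Proof of Theorem 6

Corollary 1 gives the upper bound. For the lower bound, choose $\theta_*\in\Theta$ with $\mu_1=\mu_2$ and no other equal means. If $D=2$, take all masses positive. If $D=3$, take $p_1=0$ and the other masses positive.

Let $\delta_j=2^{-j}$. Obtain $\theta_j$ from $\theta_*$ by increasing the treated mean of class 1 by $\delta_j$. If $D=3$, also move mass $\delta_j$ from class 2 to class 1 by a mass step.

Fix $0<\gamma<\min\{1/10,|b_1-b_2|\}$. For $j\ge j_0$, with $j_0$ large, the balls of radius $\gamma\delta_j$ about the $\theta_j$ and all their relabelled copies are disjoint. They contain only points of $\Theta^+$ with distinct means. Take a smooth function $\chi$, supported in the unit ball, with $\chi(0)=1$. Define

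$$\Phi(\theta)=\sum_{\text{relabellings }\varsigma}\ \sum_{j\ge j_0}\delta_j^\alpha\,\chi\Big(\frac{\varsigma\theta-\theta_j}{\gamma\delta_j}\Big).$$

Let $\ell=\lceil\alpha\rceil-1$. The derivatives of the terms up to order $\ell$ are uniformly summable. Those of order $\ell$ have uniformly bounded $(\alpha-\ell)$-Hölder constants and disjoint supports. Hence $\Phi$ is $\alpha$-smooth.

The target is symmetric and vanishes unless the masses are positive and the means are distinct. At such points $M_0$ has rank $k$, so the level set of $S$ lies in $\Theta^+$. By Lemma 3, it consists of relabellings. Thus $\Phi$ is identified.

At $\theta_j$, transfer the mass $m=\delta_jp_1$ from class 1 to class 2. The means stay fixed, and $b_1$ moves by more than $\gamma\delta_j$. The new point is close to $\theta_*$ and lies in none of the balls. So $\Phi$ falls from $\delta_j^\alpha$ to $0$, at cost $p_1\delta_j^2\le\delta_j^D$.

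Choose the least $j\ge j_0$ with $\delta_j^D\le n^{-1/2}$. Lemma 2 gives risk at least $c\,\delta_j^\alpha\ge c'n^{-\alpha/(2D)}$. □

### Proof of Proposition 2

Considering the set of classes with effect at least $x$ shows that

$$q(\theta)=\max\Big\{0,\ \max_{J\ne\varnothing}\min\Big(\sum_{u\in J}p_u,\ \min_{u\in J}\tau_u\Big)\Big\}.$$

Thus $q$ is Lipschitz. The transformations in Lemma 3 preserve $\nu$, so $q$ is identified. Corollary 1 with $\alpha=1$ and $D=2$ gives the upper bound.

For the lower bound, fix full-rank features and positive masses with $p_1=1/2$. Set all control means to zero. Take $\tau_1=1/2+g$, $\tau_2=1/2$, and all other effects zero. Then $q=1/2$. Transferring mass $g$ from class 2 to class 1 gives $q=1/2+g$, at cost $g^2$. Apply Lemma 2 with $g=c\,n^{-1/4}$ and $c$ small. □
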